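# A sharp threshold for the sufficient descent constant of two-term conjugate gradient methods on nonsmooth functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many conjugate gradient methods are designed to satisfy the sufficient descent condition $g_k^Td_k\le -c\|g_k\|^2$, and many of their intended applications are nonsmooth. We determine when this condition is compatible with convergence. For two-term directions and weak Wolfe–Powell steps that end at points of differentiability, it is compatible exactly when $c\le 1/2$.

If $c>1/2$, every choice of conjugate gradient parameters and steps fails, from an open set of starting points, on a strongly convex function of two variables. This covers the Hager–Zhang method. For $c=1/2$ we give two modifications of the AZPRP method whose infinite runs have a Clarke stationary cluster point for every locally Lipschitz function with a bounded initial level set. The second finds an $(r,\varepsilon)$-Goldstein stationary point in $O(r^{-1}\varepsilon^{-3})$ line searches for all $r,\varepsilon\in(0,1]$, without knowing $r$, $\varepsilon$ or the Lipschitz constant. Above the threshold, the best stationarity that can be guaranteed is of order $2c-1$. On smooth convex functions, the same threshold decides whether an iteration bound can be independent of the Lipschitz constant of the gradient.

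**MSC:** 49J52; 65K05; 90C30

**Keywords:** Conjugate gradient method; Sufficient descent; Weak Wolfe–Powell line search; Nonsmooth optimization; Global convergence

## 1 Introduction

We study the problem

$$\min\{f(x):x\in\mathbb R^n\},\tag{1.1}$$

where $f$ is locally Lipschitz and need not be smooth or convex. A two-term conjugate gradient (CG) method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0,\tag{1.2}$$

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1),\tag{1.3}$$

where $g_k=\nabla f(x_k)$. We write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $t^+=\max\{t,0\}$.

The strong Wolfe–Powell conditions may have no solution when $f$ has a kink. We therefore use the weak Wolfe–Powell (WWP) conditions [1], with fixed $0<\delta<\sigma<1$:

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\tag{1.4}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{1.5}$$

As in [2], a step is accepted only if $f$ is differentiable at the new point. A *run* is a sequence of points of differentiability satisfying (1.2)–(1.5). It stops if $g_k=0$.

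Since the work of Al-Baali [3] and of Gilbert and Nocedal [4], a standard design requirement has been the sufficient descent condition

$$g_k^Td_k\le-c\|g_k\|^2,\qquad k\ge0.\tag{1.6}$$

Here $0<c\le1$, because $d_0=-g_0$. The classical Fletcher–Reeves [5], Polak–Ribière–Polyak [6] and Dai–Yuan [7] parameters are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.$$

They do not guarantee (1.6) under WWP steps, but many later formulas do. The formula of Hager and Zhang [8] has $c=7/8$. Dai and Wen [9] obtained $c=1-1/m$ by adding $m|g_k^Td_{k-1}|$ to the denominator.

Alhawarat et al. [10] introduced the parameter $\beta_k^{AZPRP}=\rho_k^{AZ}\beta_k^{FR}$, where

$$\rho_k^{AZ}=\left(1-\mu_k\frac{|g_k^Tg_{k-1}|}{\|g_k\|^2}\right)^+,\qquad \mu_k=\frac{\|s_{k-1}\|}{\|y_{k-1}\|}.\tag{1.7}$$

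Salleh, Almarashi and Alhawarat [11] combined the last two ideas. For $m>1$, their methods use

$$\beta_k^{A1}=\frac{\rho_k^{AZ}\|g_k\|^2}{m|g_k^Td_{k-1}|+\|g_{k-1}\|^2},\qquad \beta_k^{A2}=\frac{\rho_k^{AZ}\|g_k\|^2}{m|g_k^Td_{k-1}|+d_{k-1}^Ty_{k-1}}\tag{1.8}$$

when $\rho_k^{AZ}>0$, and $\beta_k=-\mu_kg_k^Ts_{k-1}/d_{k-1}^Ty_{k-1}$ otherwise. Their analysis assumes a Lipschitz gradient. In their motivating applications, neural networks and image restoration, the gradient is often discontinuous.

Much less is known without smoothness. Lewis and Overton [12] observed that BFGS with WWP steps works well on nonsmooth functions. Asl and Overton [2] proved that steepest descent with WWP steps can fail on a convex piecewise linear function. The conjugate subgradient methods of Wolfe [13] and Lemaréchal [14] use special line searches and restarts governed by tolerances. Bethke, Griewank and Walther [15] gave a semismooth CG method, based on specially selected generalized gradients, that can converge only to stationary points. Other CG methods work with a smooth reformulation or a proximal operator [16, 17].

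To state rates, let $\partial f$ be the Clarke subdifferential [18] and put

$$\partial_rf(x)=\operatorname{conv}\bigcup_{\|x'-x\|\le r}\partial f(x').$$

A point $x$ is *stationary* if $0\in\partial f(x)$. Following Goldstein [19], it is *$(r,\varepsilon)$-stationary* if $\operatorname{dist}(0,\partial_rf(x))\le\varepsilon$. Zhang et al. [20] found such points at the rate $r^{-1}\varepsilon^{-3}$, up to a logarithm, by a randomized method. Kong and Lewis [21] gave a deterministic version that takes $r$ and $\varepsilon$ as input and uses $O(r^{-1}\varepsilon^{-3})$ line searches. Kornowski [22] proved that this order is optimal for zero-respecting first-order algorithms. A parameter-free first-order algorithm is studied in [23].

We ask whether a CG method can keep (1.6) and the ordinary WWP line search, and still converge without smoothness. The answer depends only on $c$.

1. For $c>1/2$, no choice of $\beta_k$ and no choice of steps can work on all convex functions (Theorem 3.5). This extends the failure found in [2] from steepest descent to every method (1.3) with such a constant.
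2. For $c=1/2$, two explicit modifications of AZPRP have stationary cluster points on every locally Lipschitz function with a bounded initial level set (Theorems 3.2 and 3.3). The second has dimension-free bounds on the number of line searches (Theorems 3.3 and 3.4).

To our knowledge, these are the first methods of the form (1.2)–(1.6) proved to converge on this class.

## 2 Motivation and the new formulas

The value $1/2$ has a geometric meaning. The vectors $\beta_kd_{k-1}$ and $d_k$ have the same component orthogonal to $g_k$. Suppose that $\beta_kd_{k-1}$ points uphill, as it typically does after a step across a kink. Then (1.6) gives

$$0<g_k^T(\beta_kd_{k-1})\le(1-c)\|g_k\|^2,\qquad -g_k^Td_k\ge c\|g_k\|^2.$$

So the component along $g_k$ is reversed and multiplied by at least $c/(1-c)$. For $c=1/2$, a reflection is still allowed. For $c>1/2$, every crossing amplifies the motion across the kink, and the direction cannot line up with a steep valley.

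The factor (1.7) suits this setting. After a short step across a kink, $y_{k-1}$ is not small. Hence $\mu_k$ is small, $\rho_k^{AZ}$ is close to one, and the previous direction is retained. The denominators in (1.8) lose this advantage (Corollary 4.1). We repair them by carrying one extra scalar $q_k$ in place of $\|g_k\|^2$.

Fix $m>1$ and put $q_0=\|g_0\|^2$. Given $\rho_k\in[0,1]$, let $p_k=\rho_kg_k^Td_{k-1}$ and define

$$\theta_k=\frac{\|g_k\|^2+(-p_k-q_{k-1})^+}{mp_k^++q_{k-1}},\qquad \beta_k=\rho_k\theta_k,\qquad q_k=\theta_kq_{k-1}.\tag{2.1}$$

All $q_k$ are positive. If $\rho_k=0$, then $d_k=-g_k$ and $q_k=\|g_k\|^2$, so the method restarts.

**The first modification**, $\beta_k^{N1}$, is (2.1) with $\rho_k=\rho_k^{AZ}$. With exact line searches on a smooth function, $p_k=0$ and $q_k=\|g_k\|^2$. In that case N1 coincides with AZPRP, and on a strictly convex quadratic it is the linear CG method.

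**The second modification**, $\beta_k^{N2}$, replaces (1.7) by a restart criterion. Fix any $F_0>0$, for example $F_0=1$, and put

$$\kappa=\frac{\delta}{12},\qquad \Psi_k=\frac{F_0+f_0-f_k}{k+1}.$$

Let $j<k$ be the most recent restart index, where $0$ counts as a restart. Use (2.1) with

$$\rho_k=\begin{cases}0,&\text{if }\Psi_k\ge\Psi_j\ \text{ or }\ k-j\ge\kappa(j+1),\\ 1,&\text{otherwise.}\end{cases}\tag{2.2}$$

If $j<j'$ are consecutive restart indices, then $j,\dots,j'-1$ form a *cycle*. The cycle is *long* if $j'-j=\lceil\kappa(j+1)\rceil$. Otherwise it is *short*, and then $\Psi_{j'}\ge\Psi_j$. The first cycle is long and has $j'=1$. After $K\ge1$ iterations, the output $\hat x_K$ is the first point $x_j$ of the last long cycle with $j'\le K$.

**Algorithm 2.1**

1. Choose a point of differentiability $x_0$. Stop if $g_0=0$. Set $d_0=-g_0$, $q_0=\|g_0\|^2$ and $k=0$.
2. Find any WWP step $\alpha_k$, compute $x_{k+1}$, and increase $k$ by one.
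3. Stop if $g_k=0$.
4. Compute $\rho_k$ from (1.7) for N1, or from (2.2) for N2.
5. Compute $\beta_k$ and $q_k$ from (2.1) and $d_k$ from (1.3). Return to Step 2.

## 3 The global convergence properties

**Assumption 1** The function $f$ is locally Lipschitz, and $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.

Under this assumption $f^*=\min f$ exists. We let $G$ be any bound on the gradient norms in $\Omega$.

The map $\partial f$ is upper semicontinuous with compact convex values, and it contains the gradient wherever that exists [18]. We use two consequences.

- **(S1)** Suppose that $x^i\to\bar x$, that $x^i$ is $(r_i,\varepsilon_i)$-stationary, and that $r_i\to0$ and $\varepsilon_i\to\varepsilon$. Then $\operatorname{dist}(0,\partial f(\bar x))\le\varepsilon$.
- **(S2)** If $x$ is not $(r,\varepsilon)$-stationary, there is a unit vector $\zeta$ with $\zeta^Tg\ge\varepsilon$ for all $g\in\partial_rf(x)$. It is obtained by normalizing the shortest vector of $\partial_rf(x)$.

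The first lemma adapts the line search argument of [12] and shows that runs exist.

**Lemma 3.1** *Let $f$ be locally Lipschitz, bounded below, and differentiable wherever a polynomial $Q$ is nonzero. If $Q(x_k)\ne0$ and $g_k^Td_k<0$, then the WWP steps with $Q(x_{k+1})\ne0$ form a set of positive measure.*

**Proof** The function $\varphi(\alpha)=f(x_k+\alpha d_k)-f_k-\delta\alpha g_k^Td_k$ is locally Lipschitz. It is negative for small $\alpha>0$ and tends to $+\infty$. Let $\bar\alpha$ be its first positive zero. Then (1.4) holds on $(0,\bar\alpha)$.

Since $\int_0^{\bar\alpha}\varphi'=0$, we have $\varphi'\ge0$ on a subset of positive measure. Remove the finitely many roots of $Q(x_k+\alpha d_k)$. At the remaining points, $g_{k+1}^Td_k\ge\delta g_k^Td_k\ge\sigma g_k^Td_k$. ∎

Every locally Lipschitz semialgebraic function is differentiable outside the zero set of some nonzero polynomial. Examples are total variation models and least squares losses of ReLU networks. For such functions, if they are bounded below, a descent method has, from almost every $x_0$, a run that is infinite or ends with $g_k=0$.

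**Theorem 3.1** *For any step sizes and any $\rho_k\in[0,1]$, formula (2.1) satisfies (1.6) with $c=1-1/m$.*

**Proof** We have $g_k^Td_k=-\|g_k\|^2+\theta_kp_k$. If $p_k\le0$, the claim is immediate. If $p_k>0$, then

$$\theta_kp_k=\frac{\|g_k\|^2p_k}{mp_k+q_{k-1}}\le\frac{\|g_k\|^2}{m}.\qquad∎$$

We now rescale the directions. Put

$$w_k=1/q_k,\qquad E_k=-w_kd_k,\qquad e_k=\|E_k\|,\qquad \nu=(m-2)^+.$$

In these variables, the method resembles the relaxation method for linear inequalities [24], applied to $g_k^TE\ge1$. We will compare the growth of $e_k^2$ with that of $\sum w_k$, as in Novikoff's perceptron argument [25]. A similar rescaling underlies [7], and relaxation updates have been used to construct subgradient directions in [26].

**Lemma 3.2** *Under Assumption 1, every run of (2.1) satisfies, for $k\ge1$,*

$$E_k=\rho_kE_{k-1}+w_kg_k,\tag{3.1}$$

$$e_k^2\le\rho_k^2e_{k-1}^2+3w_k+2w_{k-1}+\nu Gw_ke_{k-1},\tag{3.2}$$

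*and, for $k\ge0$,*

$$\delta\|s_k\|\le e_k(f_k-f_{k+1}),\qquad e_k\|y_k\|\ge1-\sigma.\tag{3.3}$$

*If $j=0$ or $\rho_j=0$, then $E_j=w_jg_j$, $e_j^2=w_j$, and*

$$\sum_{i=j}^kw_i\ge\frac{(1-\sigma)(k-j+1)}{G^2}\qquad(k\ge j).\tag{3.4}$$

**Proof** Equation (3.1) follows from $w_k\theta_k=w_{k-1}$. Put

$$t_k=-p_k/q_{k-1}=\rho_kg_k^TE_{k-1},\qquad a_k=g_k^TE_k.$$

Then

$$a_k=t_k+w_k\|g_k\|^2,\qquad e_k^2=\rho_k^2e_{k-1}^2+\ell_k,\qquad \ell_k=w_k\bigl(2t_k+w_k\|g_k\|^2\bigr).$$

Formula (2.1) gives three cases.

*Case 1: $t_k\le0$.* Here $w_k\|g_k\|^2=1+m|t_k|$. Thus $a_k=1+(m-1)|t_k|\ge1$, and

$$\ell_k=w_k\bigl(1+(m-2)|t_k|\bigr)\le w_k+\nu Gw_ke_{k-1}.$$

*Case 2: $0<t_k\le1$.* Here $w_k\|g_k\|^2=1$. Thus $a_k\ge1$ and $\ell_k\le3w_k$.

*Case 3: $t_k>1$.* Here $q_k=\|g_k\|^2+(t_k-1)q_{k-1}$. Hence $w_k\|g_k\|^2\le1$ and $w_k(t_k-1)\le w_{k-1}$. Thus $a_k\ge1$ and $\ell_k\le3w_k+2w_{k-1}$.

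This proves (3.2). Since $a_0=1$, it also shows that $a_k\ge1$ for all $k$. The WWP conditions read

$$f_k-f_{k+1}\ge\delta\|s_k\|\frac{a_k}{e_k},\qquad g_{k+1}^TE_k\le\sigma a_k.$$

The second gives $-y_k^TE_k\ge1-\sigma$, and (3.3) follows.

If $j=0$ or $\rho_j=0$, then $w_j=\|g_j\|^{-2}$ and $E_j=w_jg_j$. So $e_j^2=w_j$ and $a_j\le G^2w_j$. For $i>j$, we have $a_i\le\sigma a_{i-1}+G^2w_i$. Summing gives $(1-\sigma)\sum_{i=j}^ka_i\le G^2\sum_{i=j}^kw_i$, which implies (3.4). ∎

### 3.1 The global convergence properties of $\beta_k^{N1}$

**Theorem 3.2** *Let Assumption 1 hold and let $1<m\le2$. Then every infinite run of N1 has a stationary cluster point.*

**Proof** Suppose not. The iterates are bounded, so by (S1) there are $r,\varepsilon>0$ and $k_0$ such that no $x_k$ with $k\ge k_0$ is $(r,\varepsilon)$-stationary. In particular, $\|g_k\|\ge\varepsilon$ for $k\ge k_0$. Note that $\nu=0$.

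*Case 1: $e_k\le M$ for all $k$.* By (3.3), $\sum\|s_k\|<\infty$. Also, for $k>k_0$,

$$1-\rho_k\le\mu_k\frac{\|g_{k-1}\|}{\|g_k\|}\le\frac{GM}{(1-\sigma)\varepsilon}\|s_{k-1}\|.$$

Hence $\sum(1-\rho_k)<\infty$. All sufficiently late iterates lie within distance $r$ of one iterate with index at least $k_0$. Let $\zeta$ be the vector given by (S2) at that iterate. For large $k$, (3.1) gives

$$\zeta^TE_k\ge\zeta^TE_{k-1}-(1-\rho_k)M+\varepsilon w_k.$$

By (3.4), $\sum w_k=\infty$. Therefore $\zeta^TE_k\to\infty$, which contradicts $e_k\le M$.

*Case 2: $\{e_k\}$ is unbounded.* For large $T$, let $k$ be the first index with $e_k\ge2T$. Let $j$ be the last index before $k$ with $e_j\le T$. Then $j\to\infty$ as $T\to\infty$. We take $T\ge\max\{1,10/\varepsilon\}$ so large that $j>k_0$. Below, $C_1$ and $C_2$ do not depend on $T$.

Summing (3.2) gives

$$3T^2\le e_k^2-e_j^2\le5\sum_{i=j}^kw_i.\tag{3.5}$$

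We show that the last sum is $o(T^2)$.

For $j\le i\le k$ we have $e_{i-1}<2T$. The three cases in Lemma 3.2 give $w_i\le(1+4GT)/\varepsilon^2$, and (3.1) gives $e_i\le2T+Gw_i$. Thus $w_i,e_i\le C_1T$. With $f_\infty=\lim f_i$, inequality (3.3) gives

$$\sum_{i=j}^{k-1}\|s_i\|\le\frac{2T(f_j-f_\infty)}{\delta}.$$

Split $j,\dots,k$ into consecutive blocks, extending each block while the path length from its first point is at most $r$. There are at most $1+2T(f_j-f_\infty)/(\delta r)$ blocks.

Consider a block $i_1,\dots,i_2$. Take $\zeta$ from (S2) at $x_{i_1}$, and put $\Phi_i=e_i-\zeta^TE_i\ge0$. For $i_1<i\le i_2$ we have $e_i>T$, so (3.2) implies

$$e_i\le\rho_ie_{i-1}+\frac{3w_i+2w_{i-1}}{T}.$$

Also $\zeta^TE_i\ge\rho_i\zeta^TE_{i-1}+\varepsilon w_i$. Subtracting, and using $\rho_i\le1$, we obtain

$$\Phi_i\le\Phi_{i-1}+\frac{3w_i+2w_{i-1}}{T}-\varepsilon w_i.$$

Summation over the block yields

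$$\left(\varepsilon-\frac5T\right)\sum_{i=i_1}^{i_2}w_i\le2e_{i_1}+\varepsilon w_{i_1}.$$

So the weights in each block sum to at most $C_2T$. Hence

$$\sum_{i=j}^kw_i\le C_2T\left(1+\frac{2T(f_j-f_\infty)}{\delta r}\right)=o(T^2),$$

which contradicts (3.5). ∎

If $f$ is continuously differentiable, the theorem gives $\liminf\|g_k\|=0$ with no Lipschitz condition on the gradient.

### 3.2 The global convergence properties of $\beta_k^{N2}$

Put $D=F_0+f_0-f^*$. For an index $k$ in the cycle that starts at $j$, write $W_k=\sum_{i=j}^kw_i$.

**Lemma 3.3** *Let Assumption 1 hold, and consider $K\ge1$ iterations of N2.*

*(i) If $k$ belongs to the cycle that starts at $j$, then*

$$E_k=\sum_{i=j}^kw_ig_i,\qquad e_k\le\sqrt{5W_k}+\nu GW_k,\qquad f_j-f_k\le(k-j)\Psi_j.\tag{3.6}$$

*(ii) The last restart index $j^*\le K$ satisfies $\Psi_{j^*}\le2D/(K+1)$.*

*(iii) The cycle $j,\dots,j'-1$ that defines $\hat x_K$ satisfies*

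$$\Psi_j\le\frac{4D}{K+1},\qquad j'-j\ge\frac{\delta F_0(K+1)}{48D}.\tag{3.7}$$

**Proof** (i) The identity follows from (3.1). Let $M=\max_{j\le i\le k}e_i$. Summing (3.2) gives $M^2\le5W_k+\nu GW_kM$, which implies the bound on $e_k$. By (2.2), $\Psi_k\le\Psi_j$. Hence

$$f_j-f_k=(k+1)\Psi_k-(j+1)\Psi_j\le(k-j)\Psi_j.$$

(ii) We have $K-j^*<\kappa(j^*+1)$, so $K+1\le2(j^*+1)$. Also $\Psi_{j^*}\le D/(j^*+1)$.

(iii) All cycles between $j'$ and $j^*$ are short, so $\Psi_{j'}\le\Psi_{j^*}$. Since $j'+1\le2(j+1)$ and $f_{j'}\le f_j$, we have $\Psi_j\le2\Psi_{j'}$. This gives the first bound. The second follows from $j'-j\ge\kappa(j+1)\ge\kappa F_0/\Psi_j$. ∎

**Theorem 3.3** *Let Assumption 1 hold and let $m>1$. After $K\ge1$ iterations of N2, the point $\hat x_K$ is $(r,\varepsilon)$-stationary for every pair $r,\varepsilon>0$ such that*

$$\varepsilon\ge2(m-2)^+G\qquad\text{and}\qquad K+1\ge\frac{1600\,DG^2}{\delta(1-\sigma)\,\varepsilon^2\min\{r\varepsilon,F_0\}}.\tag{3.8}$$

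*In an infinite run, every cluster point $\bar x$ of $\{\hat x_K\}$ is a cluster point of $\{x_k\}$ and satisfies*

$$\operatorname{dist}(0,\partial f(\bar x))\le2(m-2)^+G.$$

*In particular, $\bar x$ is stationary if $m\le2$.*

**Proof** Let $j,\dots,j'-1$ be the cycle that defines $\hat x_K$. By (3.4), (3.7) and (3.8), $W_{j'-1}\ge20/\varepsilon^2$. Let $k$ be the first index of the cycle with $W_k\ge20/\varepsilon^2$. Then (3.6) gives

$$\frac{e_k}{W_k}\le\sqrt{\frac5{W_k}}+\nu G\le\varepsilon.$$

For $j\le i<k$ we have $W_i<20/\varepsilon^2$, so $e_i\le20/\varepsilon$. By (3.4), $k-j\le20G^2/((1-\sigma)\varepsilon^2)$. Now (3.3), (3.6) and (3.7) give

$$\sum_{i=j}^{k-1}\|s_i\|\le\frac{20}{\delta\varepsilon}(k-j)\Psi_j\le\frac{1600\,DG^2}{\delta(1-\sigma)\varepsilon^3(K+1)}\le r.$$

Thus $E_k/W_k$ is a convex combination of gradients taken within distance $r$ of $x_j=\hat x_K$, and its norm is at most $\varepsilon$.

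By (3.7), $j+1\ge j'-j\to\infty$ as $K\to\infty$. For any fixed $r>0$ and $\varepsilon>2\nu G$, condition (3.8) holds for all large $K$. The remaining claims follow from (S1). ∎

For $m\le2$, one run therefore attains the order $r^{-1}\varepsilon^{-3}$ for all $r,\varepsilon\in(0,1]$ at once. The bound counts line searches. No deterministic method has a dimension-free bound on evaluations for general Lipschitz functions [27].

The same algorithm adapts to convexity and to smoothness.

**Theorem 3.4** *Let Assumption 1 hold, and consider $K\ge1$ iterations of N2 with $1<m\le2$.*

*(i) Let $f$ be convex, let $x^*$ be a minimizer, and put $R=\max_{x\in\Omega}\|x-x^*\|$. Then*

$$f_K-f^*\le22\,GR\sqrt{\frac{D}{\delta(1-\sigma)F_0(K+1)}}.$$

*(ii) Let $\nabla f$ be $L$-Lipschitz, and let $K+1>48D/(\delta F_0)$. Then*

$$\|\nabla f(\hat x_K)\|^2\le\frac{4LD}{\delta(1-\sigma)(K+1)}.$$

**Proof** (i) Put $\Delta_k=f_k-f^*$, so that $\Delta_k\le GR$. Let $k$ belong to the cycle that starts at $j$. Monotonicity, convexity and summation by parts give

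$$W_k\Delta_k\le\sum_{i=j}^kw_ig_i^T(x_i-x^*)=E_k^T(x_k-x^*)+\sum_{i=j}^{k-1}e_i\|s_i\|.$$

By (3.3) and (3.6), the right side is at most $R\sqrt{5W_k}+5W_k(\Delta_j-\Delta_k)/\delta$. With $b=\delta/(5+\delta)\ge2\kappa$, this becomes

$$\Delta_k\le(1-b)\Delta_j+bR\sqrt{5/W_k}.\tag{3.9}$$

Define

$$U_j=\frac{\Delta_j}{\sqrt{\Psi_j}},\qquad B=GR\sqrt{\frac5{(1-\sigma)\kappa F_0}}.$$

We claim that $U_j\le2B$ at every restart index. This holds for $j=0$. Suppose that it holds at $j$, and let $j'$ be the next restart index.

- If the cycle is short, then $U_{j'}\le U_j$.
- If it is long and $\kappa(j+1)<1$, then $j'+1\le2/\kappa$. Hence $U_{j'}\le GR\sqrt{2/(\kappa F_0)}\le B$.
- If it is long and $\kappa(j+1)\ge1$, then $j'+1\le(1+2\kappa)(j+1)$. Hence $\sqrt{\Psi_j/\Psi_{j'}}\le1+\kappa$. By (3.4), $W_{j'-1}\Psi_j\ge(1-\sigma)\kappa F_0/G^2$. Applying (3.9) with $k=j'-1$ gives
$$U_{j'}\le(1+\kappa)\bigl((1-b)U_j+bB\bigr)\le(1+\kappa)(2-2\kappa)B\le2B.$$

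This proves the claim. By Lemma 3.3(ii), $\Delta_K\le\Delta_{j^*}\le2B\sqrt{2D/(K+1)}$. The stated bound follows because $2\sqrt{120}<22$.

(ii) Let $\hat x_K=x_j$. By (3.7), the index $j+1$ belongs to the same cycle. Hence $f_j-f_{j+1}\le\Psi_j\le4D/(K+1)$. Since $d_j=-g_j$, condition (1.5) gives $\alpha_j\ge(1-\sigma)/L$. Then (1.4) gives $f_j-f_{j+1}\ge\delta(1-\sigma)\|g_j\|^2/L$. ∎

### 3.3 Failure of global convergence for $c>1/2$

From now on, the $\beta_k$ are arbitrary real numbers. They may be negative, zero, random, or chosen with full knowledge of $f$. Fix $c\in(1/2,1]$ and put

$$\omega=2c-1,\qquad Z=2/\omega.$$

The next lemma says that if all gradients are close to one line, then so are all directions.

**Lemma 3.4** *Let $\xi$ be a unit vector and let $0<\tau\le\omega/2$. Suppose that, for $0\le k\le K$, conditions (1.3) and (1.6) hold and*

$$g_k=\gamma_k(\xi+\tau\chi_k),\qquad \gamma_k\ne0,\quad \chi_k\perp\xi,\quad\|\chi_k\|\le1.$$

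*Then, for $0\le k\le K$,*

$$d_k=-\lambda_k\gamma_k(\xi+\tau z_k),\qquad\lambda_k>0,\quad z_k\perp\xi,\quad\|z_k\|\le Z.$$

**Proof** For $k=0$, take $\lambda_0=1$ and $z_0=\chi_0$. Suppose that the claim holds at $k-1$. Then $\beta_kd_{k-1}=b\gamma_k(\xi+\tau z_{k-1})$ for some real $b$, and (1.6) becomes

$$b\,(1+\tau^2\chi_k^Tz_{k-1})\le(1-c)(1+\tau^2\|\chi_k\|^2).$$

We have $\tau^2Z\le\omega/2$ and $1-c=(1-\omega)/2$. Therefore

$$b\le\frac{(1-\omega)(1+\omega^2/4)}{2(1-\omega/2)}\le\frac{1-\omega/2}{2}.$$

In particular, $b<1$ and $(1-2b)Z\ge1$. By (1.3), $d_k$ has the required form with

$$\lambda_k=1-b,\qquad z_k=\frac{\chi_k-bz_{k-1}}{1-b}.$$

If $b\ge0$, then $\|z_k\|\le(1+bZ)/(1-b)\le Z$. If $b<0$, then $\|z_k\|\le(1+|b|Z)/(1+|b|)\le Z$. ∎

Let $f:\mathbb R^n\to\mathbb R$ be convex. We call $\bar x$ a *$\tau$-ridge point* if there are a unit vector $\xi$, a number $\gamma>0$ and an open ball $\mathcal B$ centered at $\bar x$ with the following two properties, where $P=I-\xi\xi^T$.

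- At every point of differentiability in $\mathcal B$, we have $|\xi^T\nabla f|\ge\gamma$ and $\|P\nabla f\|\le\tau\gamma$.
- The function $\xi^T\nabla f$ takes both signs in every neighborhood of $\bar x$.

**Theorem 3.5** *Let $f$ be convex, and let $\bar x$ be a $\tau$-ridge point with $0<\tau\le\omega\sqrt\delta/3$. Then there are a constant $C$ and a neighborhood $\mathcal N$ of $\bar x$ with the following property. Let (1.2) and (1.3) generate a finite or infinite sequence from $x_0\in\mathcal N$, with (1.4) and (1.6) holding at every step taken. Then*

$$\sum_k\|s_k\|\le C\|x_0-\bar x\|.$$

*If $\bar x$ is not a minimizer, every such infinite sequence that starts close enough to $\bar x$ converges to a nonstationary point.*

**Proof** Taking limits of gradients, we obtain $g',g''\in\partial f(\bar x)$ with $\xi^Tg'>0>\xi^Tg''$ and $\|Pg'\|,\|Pg''\|\le\tau\gamma$. For a given $x$, apply the subgradient inequality with the one whose $\xi$-component has the sign of $\xi^T(x-\bar x)$. This gives

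$$f(x)\ge f(\bar x)-\tau\gamma\|P(x-\bar x)\|\qquad\text{for all }x\in\mathbb R^n.\tag{3.10}$$

Let $\Lambda$ be a Lipschitz constant of $f$ on $\mathcal B$. Suppose that $x_0,\dots,x_k\in\mathcal B$. Put $h_i=|\xi^Ts_i|$ and $S=\sum_{i\le k}h_i$. Note that $\tau Z\le1$ and $\tau^2Z\le2\delta/9$. Lemma 3.4 gives

$$\|Ps_i\|\le\tau Zh_i,\qquad -g_i^Ts_i\ge\gamma(1-\tau^2Z)h_i\ge\tfrac79\gamma h_i.$$

As in [2], we compare the decrease that (1.4) demands with the decrease that is available. By (3.10),

$$\tfrac79\delta\gamma S\le f_0-f_{k+1}\le(\Lambda+\tau\gamma)\|x_0-\bar x\|+\tau^2Z\gamma S.$$

The last term is at most $\tfrac29\delta\gamma S$. Hence

$$\sum_{i\le k}\|s_i\|\le2S\le C\|x_0-\bar x\|,\qquad C=\frac{4(\Lambda+\tau\gamma)}{\delta\gamma}.$$

If $(1+C)\|x_0-\bar x\|$ is less than the radius of $\mathcal B$, then $x_{k+1}\in\mathcal B$. The bound follows by induction.

An infinite sequence therefore has a limit within distance $(1+C)\|x_0-\bar x\|$ of $\bar x$. The points that are not minimizers form an open set, and by convexity none of them is stationary. ∎

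Ridge points are common. Let $n\ge2$ and $f=\max\{\phi_1,\phi_2\}$, where the $\phi_i$ are convex and continuously differentiable. Suppose that $f$ has a unique minimizer $x^*$, at which both pieces are active and have nonzero gradients. These two gradients point in opposite directions, so $\{\phi_1=\phi_2\}$ is a hypersurface near $x^*$. By continuity of the $\nabla\phi_i$, for any $\tau>0$, all points of this hypersurface close enough to $x^*$ are $\tau$-ridge points. Theorem 3.5 thus applies to every such function, for every $c>1/2$ and every $\delta$.

We can now state the main result.

**Theorem 3.6** *Fix $n\ge2$, $0<\delta<\sigma<1$ and $0<c\le1$. The following are equivalent.*

*(a) There is a rule for $\beta_k$ such that, under Assumption 1, every run satisfies (1.6) and every infinite run has a stationary cluster point.*

*(b) $c\le1/2$.*

**Proof** If $c\le1/2$, use N1 with $m=2$ and apply Theorems 3.1 and 3.2.

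Let $c>1/2$, and take the strongly convex function

$$f(u,v)=|u|+u^2+\|v\|^2,\qquad (u,v)\in\mathbb R\times\mathbb R^{n-1}.$$

Put $\tau=\omega\sqrt\delta/3$. Any point $(0,\bar v)$ with $0<2\|\bar v\|<\tau$ is a $\tau$-ridge point and is not a minimizer. By Lemma 3.1 with $Q=u$, infinite runs exist from every point with $u\neq0$. By Theorem 3.5, all those that start near $(0,\bar v)$ converge to nonstationary points. ∎

## 4 Examples and discussions

The examples in this section are analytic, and we report no numerical experiments. In each of them $x=(u,v)\in\mathbb R^2$, and the gradients encountered are $g_k=(\varsigma_k,\tau)$ with $\varsigma_k=\pm1$ and $0<\tau\le\omega/2$. Under (1.6), Lemma 3.4 lets us write

$$d_k=-\lambda_k(\varsigma_k,\tau z_k),\qquad\lambda_k>0,\quad|z_k|\le Z,$$

where $z_k$ is now a scalar and $\lambda_0=z_0=1$. If the signs $\varsigma_k$ alternate, then

$$\lambda_k=1-\beta_k\lambda_{k-1},\qquad\lambda_kz_k=1+\beta_k\lambda_{k-1}z_{k-1}.$$

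Consequently, as long as the signs alternate and the $\beta_k$ are nonnegative,

$$\lambda_k\le1\le z_k.\tag{4.1}$$

### 4.1 Established methods and attainable accuracy

**Corollary 4.1** *Consider the Hager–Zhang method, or A1 or A2 with any $m>1$. For a suitable $\tau>0$, every infinite run on $f=|u|+\tau|v|$ that starts close enough to $(0,1)$ converges to a nonstationary point.*

**Proof** The point $(0,1)$ is a $\tau$-ridge point. It suffices to verify (1.6) with some $c>1/2$, taking $\tau=\omega\sqrt\delta/3$. For the Hager–Zhang method, (1.6) holds with $c=7/8$ whenever $d_{k-1}^Ty_{k-1}\ne0$ [8, Theorem 1.1], and (1.5) ensures this.

For A1 and A2, take $c=m/(m+1)$ and write $p=g_k^Td_{k-1}$. We must show that

$$\beta_kp\le\frac{\|g_k\|^2}{m+1}.$$

For A2, we have $d_{k-1}^Ty_{k-1}>p^+$. This gives the inequality for (1.8). In the other branch, $\beta_kp\le0$.

For A1, suppose that before index $k$ condition (1.6) holds, the parameters are nonnegative, and the signs alternate. By Theorem 3.5, $v_k>0$ and $\|s_{k-1}\|<2$, provided that $x_0$ is close enough to $(0,1)$. Condition (1.5) excludes $g_k=g_{k-1}$. So the sign changes, $\|y_{k-1}\|=2$ and $\mu_k<1$. Hence (1.8) is used and $\beta_k>0$. By (4.1),

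$$0<p=\lambda_{k-1}(1-\tau^2z_{k-1})\le1\le\|g_{k-1}\|^2,$$

and the inequality follows. ∎

The loss of accuracy above the threshold is linear in $2c-1$.

**Corollary 4.2** *Let $1/2<c<1$.*

*(i) There are a convex $G$-Lipschitz function with bounded level sets and an open set of starting points from which every infinite run satisfying (1.6) converges to a point $\bar x$ with*

$$\operatorname{dist}(0,\partial f(\bar x))\ge\tfrac14\sqrt\delta\,(2c-1)G.$$

*(ii) N2 with $m=1/(1-c)$ satisfies (1.6). Under Assumption 1, each of its infinite runs has a cluster point $\bar x$ with*

$$\operatorname{dist}(0,\partial f(\bar x))\le5(2c-1)G.$$

**Proof** (i) Take $f=|u|+\tau|v|$ with $\tau=\omega\sqrt\delta/3$, and apply Theorem 3.5 at $(0,1)$. Every subgradient at the limit has second component $\tau$, and $G=\sqrt{1+\tau^2}\le4/3$.

(ii) Theorem 3.3 gives the bound $4\omega G/(1-\omega)$, which is at most $5\omega G$ if $\omega\le1/5$. Otherwise the trivial bound $G$ suffices. ∎

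### 4.2 Smooth convex functions

The threshold remains visible after smoothing. For $L\ge4$, let $H$ be the Huber function, equal to $Lt^2/2$ for $|t|\le1/L$ and to $|t|-1/(2L)$ otherwise. Put

$$f^L(u,v)=H(u)+\tau H(v),\qquad\tau=\omega/2.$$

This function is convex, its gradient is $L$-Lipschitz, and its minimum is zero.

**Theorem 4.1** *Consider any rule for $\beta_k$ that satisfies (1.6) with $c>1/2$, applied to $f^L$.*

*(i) From $x_0=(1/4,1)$, there are WWP steps for which $f^L(x_k)>\tau/4$ whenever $k\le\log(L/4)/\log(1/\vartheta)$, where $\vartheta=(1-\delta)/(3+\delta)$.*

*(ii) Suppose also that all $\beta_k\ge0$ and that $\delta\le\omega^2/5$. From $x_0=(1/L,1)$, there are WWP steps for which $f^L(x_k)>\tau/4$ whenever $k\le L/4$.*

**Proof** We keep the iterates in the region $|u|\ge1/L$, $v\ge1/2$. There the gradient is $(\operatorname{sign}u,\tau)$ and $f^L\ge3\tau/8$. Write $s_k=-h_k(\varsigma_k,\tau z_k)$. Since $\tau Z=1$, we have $|v_{k+1}-v_k|\le h_k$ and $\tau^2|z_k|\le1/2$. A step that ends in this region and reverses the sign of $u$ has $g_{k+1}^Ts_k=h_k(1-\tau^2z_k)>0$. It therefore satisfies (1.5).

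(i) Choose $u_{k+1}=-\vartheta u_k$. Then $\sum h_k\le(1+\vartheta)/(4(1-\vartheta))\le1/2$, so the iterates stay in the region for the stated range of $k$. Condition (1.4) holds because

$$f^L(x_k)-f^L(x_{k+1})=h_k\left(\frac{1+\delta}2+\tau^2z_k\right)\ge\delta h_k(1+\tau^2z_k).$$

(ii) Choose $u_{k+1}=-u_k$. Then $h_k=2/L$, so the iterates stay in the region for $k\le L/4$. The decrease in $f^L$ is $h_k\tau^2z_k$. By (4.1),

$$\frac{\tau^2z_k}{1+\tau^2z_k}\ge\frac{\tau^2}{1+\tau^2}\ge\frac{\omega^2}5\ge\delta,$$

which is (1.4). ∎

In both examples $G\le\sqrt2$, $R\le2/\tau$ and $D\le F_0+1$. By Theorem 3.4(i), N2 with $m=2$ reaches the accuracy $\tau/4$ in a number of iterations that does not depend on $L$, whichever WWP steps are taken.

## 5 Conclusion

For two-term CG methods with WWP steps, sufficient descent is compatible with global convergence on locally Lipschitz functions exactly when $c\le1/2$. The methods N1 and N2 attain the endpoint, and N2 has dimension-free bounds on the number of line searches. A larger constant limits the guaranteed stationarity to the order of $(2c-1)G$. On smooth convex problems, it also forces the worst-case iteration count to grow with $L$.

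The negative results concern directions of the form (1.3), built from gradients at points of differentiability. They do not cover general three-term or preconditioned directions, or methods that stop on a kink and select a subgradient there. The practical performance of N1 and N2 remains to be tested.
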